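# A short convergence proof for gradient sampling on algebraic varieties, with a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of the gradient sampling method of Hosseini and Uschmajew is derived from two elementary lemmas. They bound the probability of a good search direction from below, uniformly in the iterate and in the sampling subspace, and need no continuity of the gradient. For a locally Lipschitz cost function, almost every nonterminating run with bounded function values either drives the tolerances to zero or converges to a point where the retraction is not uniformly of first order. If the tolerances tend to zero and the sampling subspaces contain the tangent spaces of an a-regular stratification, then every cluster point is critical on its stratum. The result differs from the theorem in the March 2017 preprint of Hosseini and Uschmajew in three places: termination, uniformity of the retraction, and the choice of a limiting subspace. In each place a counterexample shows that the printed assertion is false.

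## 1. Introduction

The subject of this paper is the gradient sampling (GS) method of Hosseini and Uschmajew [8] for the problem

$$\min_{x\in\mathcal M} f(x),$$

with a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ and a real algebraic variety $\mathcal M\subseteq\mathbb R^n$. At an iterate $x_\ell$, the method samples gradients within distance $\varepsilon_\ell$ in an affine space $x_\ell+T(x_\ell)$. It projects them to $T(x_\ell)$ and computes the shortest vector $w_\ell$ in their convex hull. If $\|w_\ell\|\le\delta_\ell$, it reduces the tolerances $\delta_\ell$ and $\varepsilon_\ell$. Otherwise it moves along $-w_\ell$ and returns to $\mathcal M$ by a retraction.

The main theorem [8, Theorem 3.3] assumes that $f$ is continuously differentiable on an open set $D$ having full measure both in $\mathbb R^n$ and in $\mathcal M$. It makes four assertions.

- **(A)** Almost surely the method does not stop.
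- **(B)** Almost surely $f(x_\ell)\to-\infty$ or $\delta_\ell,\varepsilon_\ell\to0$.
- **(C)** In the second case, each cluster point $\bar x$ satisfies $0\in\partial f(\bar x)+S^\perp$, where $S$ is a limit of the spaces $T(x_\ell)$ at $\bar x$ of maximal dimension.
- **(D)** In that case, $\bar x$ is critical on its stratum, provided each $T(x_\ell)$ contains the tangent space of the stratum of $x_\ell$.

All references to [8] concern the preprint of March 2017. We have not compared it with the journal version.

The theorem cannot be proved literally, because (A), (B) and (C) each fail under the printed hypotheses (Section 4). Theorem 3.1 below proves (D) as stated, and proves the other three assertions with the following corrections.

- In (A), the set $D$ must have full measure in the affine spaces from which the samples are drawn.
- In (B), there is a third possibility, namely convergence to a point where the retraction is not uniform. For the metric projection, this can only be a singular point of $\mathcal M$.
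- In (C), the space $S$ is a limit along a subsequence with $w_\ell\to0$. Such a subsequence exists, but $S$ need not have maximal dimension.

The argument in [8] itself relies on these three conditions. It uses the first in Sec. 3.1.3, uniformity when passing to the limit in its inequality (3.5), and the third at the beginning of the proof of its Theorem 3.3. In another respect our result is stronger: $D$ need not be open, and $\nabla f$ need not be continuous anywhere.

The convergence proofs for GS known to us follow Burke, Lewis and Overton [3] and Kiwiel [9]; see [1, 2, 7, 8]. They form a convex set of gradients around the limit point and distinguish whether it contains zero. They then use a perturbation lemma for nearly shortest vectors, and continuity of the gradient, to construct a set of good samples. On a variety, this set must also be transferred between different affine spaces. The survey [2] points out that the proofs in [3, 9] need continuous differentiability on an open set of full measure. Boskos, Cortés and Martínez [1] replace this by a lower-$C^2$ hypothesis for a modified method.

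Our proof needs none of these constructions. If a direction gives poor descent, then one more sampled gradient reveals this with probability at least $q>0$. Hence a poor direction passes a test against $K$ samples with exponentially small probability. By Carathéodory's theorem and symmetry, the direction computed by the algorithm passes with probability at least $K^{-n-1}$. So it is good with a probability bounded away from zero.

Both ingredients have precedents. Averaging gradients along a randomly perturbed segment is used by Davis, Drusvyatskiy, Lee, Padmanabhan and Ye [6], following Zhang et al. [15], for algorithms that sample adaptively. The counting argument comes from sample compression [11] and scenario optimization [4]. We are not aware of an earlier combination of the two in the analysis of GS. The treatment of cluster points is a version of Kiwiel's summability argument [9].

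**Outline.** Section 2 lists the standard facts that we use. Section 3 states the algorithm and proves the theorem. Section 4 contains the counterexamples, on which the proof does not depend.

## 2. Prerequisites

For a linear subspace $T\subseteq\mathbb R^n$, let $P_T$ be the orthogonal projection onto $T$ and $B_T$ the open unit ball of $T$. Convergence of subspaces means convergence of their projections. Every sequence of subspaces has a convergent subsequence.

**2.1. Convexity and Lipschitz functions.** A nonempty compact convex set $C$ has a unique shortest vector $w$, and

$$\langle v,w\rangle\ge\|w\|^2\quad\text{for all }v\in C.\tag{2.1}$$

By Carathéodory's theorem, a convex combination of vectors in a $d$-dimensional space is a convex combination of at most $d+1$ of them.

A locally Lipschitz function $f$ is Lipschitz on bounded sets. By Rademacher's theorem, the Borel set $\Omega_f$ of its points of differentiability has full measure. The Clarke subdifferential $\partial f(x)$ is compact and convex, contains $\nabla f(x)$ for $x\in\Omega_f$, and is upper semicontinuous in $x$ [5, Secs. 2.1 and 2.2].

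**2.2. Stratifications.** A finite partition of $\mathcal M$ into smooth submanifolds $\mathcal M_s$ is *a-regular* if the following holds. Whenever points of one stratum converge to $\bar x\in\mathcal M_s$ and their tangent spaces converge to $Q$, we have $T_{\mathcal M_s}(\bar x)\subseteq Q$. Real algebraic varieties have such stratifications [13]. A point $\bar x\in\mathcal M_s$ is *critical on its stratum* if

$$0\in\partial f(\bar x)+(T_{\mathcal M_s}(\bar x))^\perp.$$

**2.3. The conditional Borel–Cantelli lemma.** Let $(\mathcal F_\ell)$ be a filtration and let $A_\ell\in\mathcal F_{\ell+1}$. Outside a null set, $\sum_\ell\mathbb P(A_\ell\mid\mathcal F_\ell)=\infty$ implies that infinitely many $A_\ell$ occur [14, Theorem 12.15].

## 3. The gradient sampling algorithm

### 3.1. Assumptions

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, $\mathcal M\subseteq\mathbb R^n$ closed, and $D\subseteq\Omega_f$ a Borel set. For each $x\in\mathcal M$ we are given a linear subspace $T(x)$ and a map $R_x:T(x)\to\mathcal M$. As in [8], we assume that $R$ is a *retraction*: there is $\kappa>0$ such that, for all $x\in\mathcal M$ and $\xi\in T(x)$,

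$$\lim_{t\downarrow0}\frac{R_x(t\xi)-x-t\xi}{t}=0,\qquad\|R_x(\xi)-x\|\le\kappa\|\xi\|.\tag{3.1}$$

We call $R$ *uniform at* $\bar x\in\mathcal M$ if

$$\frac{\|R_x(\xi)-x-\xi\|}{\|\xi\|}\to0\quad\text{as }(x,\xi)\to(\bar x,0),\quad x\in\mathcal M,\ 0\ne\xi\in T(x).\tag{3.2}$$

Uniformity is not a standing assumption. The standard retraction on a variety maps $\xi$ to a point of $\mathcal M$ nearest to $x+\xi$, and has $\kappa=2$. It is uniform at every point near which $\mathcal M$ is a smooth submanifold, since there $\operatorname{dist}(x+\xi,\mathcal M)=O(\|\xi\|^2)$ for tangent vectors $\xi$, locally uniformly in $x$.

### 3.2. The algorithm

The following is [8, Algorithm 1] with $\delta_{\rm opt}=\varepsilon_{\rm opt}=0$. The test involving these two parameters never succeeds and is omitted.

**Algorithm 1.** Take $x_0\in\mathcal M\cap D$ and $\delta_0,\varepsilon_0,\beta,\gamma,\theta_\delta,\theta_\varepsilon\in(0,1)$. For $\ell=0,1,\dots$, write $T_\ell=T(x_\ell)$ and $m_\ell=\dim T_\ell+1$, and proceed as follows.

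1. Draw $x_\ell^1,\dots,x_\ell^{m_\ell}$ independently and uniformly from $x_\ell+\varepsilon_\ell B_{T_\ell}$. Stop if one of them lies outside $D$.
2. With $x_\ell^0=x_\ell$, let $w_\ell$ be the shortest vector in $\operatorname{conv}\{P_{T_\ell}\nabla f(x_\ell^i):0\le i\le m_\ell\}$.
3. If $\|w_\ell\|\le\delta_\ell$, make a *null step*: set $t_\ell=0$, $x_{\ell+1}=x_\ell$, $\delta_{\ell+1}=\theta_\delta\delta_\ell$, $\varepsilon_{\ell+1}=\theta_\varepsilon\varepsilon_\ell$, and begin the next iteration.
4. Otherwise keep both tolerances and put $g_\ell=-w_\ell/\|w_\ell\|$. Let $t_\ell$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$f(R_{x_\ell}(tg_\ell))-f(x_\ell)<-\beta t\|w_\ell\|.\tag{3.3}$$
5. Set $x_{\ell+1}=R_{x_\ell}(t_\ell g_\ell)$ if this point lies in $D$. If it does not, choose $x_{\ell+1}\in\mathcal M\cap D$ within distance $\kappa t_\ell$ of it, with $f(x_{\ell+1})-f(x_\ell)<-\beta t_\ell\|w_\ell\|$.

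The line search is finite by (3.1), because $\langle\nabla f(x_\ell),g_\ell\rangle\le-\|w_\ell\|$ by (2.1). As in [8], we assume that step 5 can be carried out; density of $\mathcal M\cap D$ in $\mathcal M$ suffices. The maps $T$ and $R$ and the choice in step 5 are understood to be measurable. We write $\mathcal F_\ell$ for the history before the sampling in iteration $\ell$.

### 3.3. Convergence result

**Theorem 3.1.** *Under the assumptions of Sections 3.1 and 3.2, Algorithm 1 has the following properties.*

**(a)** *If $D$ has full measure in the affine space $x+T(x)$ for each $x\in\mathcal M\cap D$, then almost surely the algorithm does not stop.*

**(b)** *Outside an event of probability zero, every run that does not stop satisfies one of the following: $f(x_\ell)\downarrow-\infty$; or $\delta_\ell,\varepsilon_\ell\downarrow0$; or $x_\ell$ converges to a point at which $R$ is not uniform.*

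**(c)** *Let $\bar x$ be a cluster point of a run with $\delta_\ell,\varepsilon_\ell\downarrow0$. There is a subsequence along which $x_\ell\to\bar x$, $w_\ell\to0$, and $T_\ell$ converges to a subspace $S$. For every such subsequence,*
$$0\in\partial f(\bar x)+S^\perp.$$

**(d)** *In the situation of* (c), *suppose that $\mathcal M$ has an a-regular stratification and that each $T_\ell$ contains the tangent space at $x_\ell$ of the stratum of $x_\ell$. Then $\bar x$ is critical on its stratum.*

The two lemmas concern a single iteration. In both, $T\subseteq\mathbb R^n$ is a subspace of dimension $d$, the function $h:T\to\mathbb R$ is $L$-Lipschitz on $B_T$, and

$$0<\eta\le1\le L,\qquad 0<2t\le\varepsilon\le1.$$

The gradient $\nabla h$ is taken within $T$ and is set to zero where it does not exist.

**Lemma 3.2.** *Let $Y$ be uniformly distributed in $\varepsilon B_T$. There is $q=q(n,L,t,\eta)\in(0,1)$ such that, for every unit vector $u\in T$,*

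$$\mathbb P\Big(\langle\nabla h(Y),u\rangle>\frac{h(tu)-h(0)}{t}-\eta\Big)\ge q.$$

*Proof.* Put $\rho=\eta t/(4L)$ and

$$\psi(y)=\langle\nabla h(y),u\rangle-\frac{h(tu)-h(0)}t+\eta.$$

Let $Z=V+\tau u$, where $V$ and $\tau$ are independent and uniform in $\rho B_T$ and $[0,t]$, respectively. Then $Z\in\varepsilon B_T$. By the theorems of Rademacher and Fubini, for almost every $V$ the function $h$ is differentiable at almost every point of the segment $[V,V+tu]$. Integration along this segment gives

$$\mathbb E\,\psi(Z)=\mathbb E\,\frac{h(V+tu)-h(V)}t-\frac{h(tu)-h(0)}t+\eta\ \ge\ \eta-\frac{2L\rho}t=\frac\eta2.$$

Since $\psi\le3L$ on $B_T$, it follows that $\mathbb P(\psi(Z)>0)\ge\eta/(6L)$. The density of $Z$ is at most $1/\operatorname{vol}(\rho B_T)$. It is therefore at most $(\varepsilon/\rho)^d\le\rho^{-n}$ times the density of $Y$, and we can take $q=\rho^n\eta/(6L)$. ∎

Let $Y_1,Y_2,\dots$ be independent and uniform in $\varepsilon B_T$, and let $m=d+1$. For a finite index set $I$, let $w_I$ be the shortest vector in the convex hull of $\nabla h(0)$ and the vectors $\nabla h(Y_i)$, $i\in I$. We call the sample $(Y_1,\dots,Y_m)$ *$(t,\eta)$-good* if $w=w_{\{1,\dots,m\}}$ satisfies

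$$w=0\qquad\text{or}\qquad h\Big(-t\frac{w}{\|w\|}\Big)-h(0)\le-t\|w\|+\eta t.\tag{3.4}$$

**Lemma 3.3.** *The sample is $(t,\eta)$-good with probability at least $p=p(n,L,t,\eta)>0$.*

*Proof.* Choose an integer $K>n+1$ so large that

$$p:=K^{-n-1}-(1-q)^{K-n-1}>0.$$

For each $m$-element set $I\subseteq\{1,\dots,K\}$, consider the event

$$E_I=\{\langle\nabla h(Y_j),w_I\rangle\ge\|w_I\|^2\text{ for all }j\le K\}.$$

By Carathéodory's theorem, $w_{\{1,\dots,K\}}$ lies in the convex hull belonging to some such $I$, and hence equals $w_I$. By (2.1), the event $E_I$ then occurs. Thus the events $E_I$ cover the probability space. They are equally likely and there are at most $K^{n+1}$ of them, so

$$\mathbb P(E_{\{1,\dots,m\}})\ge K^{-n-1}.$$

Now condition on a sample $(Y_1,\dots,Y_m)$ that is not good. Then $w\ne0$, and $u=-w/\|w\|$ satisfies $(h(tu)-h(0))/t-\eta>-\|w\|$. By Lemma 3.2, each of the independent points $Y_{m+1},\dots,Y_K$ satisfies $\langle\nabla h(Y_j),w\rangle<\|w\|^2$ with probability at least $q$. Consequently,

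$$K^{-n-1}\le\mathbb P(E_{\{1,\dots,m\}})\le\mathbb P(\text{good})+(1-q)^{K-m}.$$

As $m\le n+1$, this gives $\mathbb P(\text{good})\ge p$. ∎

*Proof of Theorem 3.1.* Under the hypothesis of (a), each iteration stops with probability zero. This proves (a).

For the other parts, observe that (3.1) and the decrease of $f$ in step 5 give

$$\|x_{\ell+1}-x_\ell\|\le2\kappa t_\ell,\qquad\sum_\ell t_\ell\|w_\ell\|<\infty\tag{3.5}$$

in every infinite run with $\inf_\ell f(x_\ell)>-\infty$.

(b) Let $h_\ell(\xi)=f(x_\ell+\xi)$ for $\xi\in T_\ell$. Let $A_\ell(t,\eta)$ be the event that iteration $\ell$ is reached and the sample $(x_\ell^i-x_\ell)_{i=1}^{m_\ell}$ is $(t,\eta)$-good for $h_\ell$. We have $\nabla h_\ell(\xi)=P_{T_\ell}\nabla f(x_\ell+\xi)$ whenever $x_\ell+\xi\in D$. So the vector $w$ in (3.4) equals $w_\ell$, unless the algorithm stops. Apply Section 2.3 to these events for every $t\in\{1,\gamma,\gamma^2,\dots\}$ and every rational $\eta\in(0,1)$, and discard the countably many null sets.

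Suppose that a remaining infinite run satisfies none of the three alternatives. It has only finitely many null steps, so $\varepsilon_\ell=\varepsilon$, $\delta_\ell=\delta$ and $\|w_\ell\|>\delta$ for all large $\ell$. By (3.5), $\sum t_\ell<\infty$ and $x_\ell$ converges to some $\bar x\in\mathcal M$. By our supposition, $R$ is uniform at $\bar x$.

Let $L\ge1$ be a Lipschitz constant of $f$ on the ball of radius $2$ around $\bar x$. Choose a rational $\eta$ with $0<2\eta<(1-\beta)\delta$. By (3.2), we can fix $t\in\{1,\gamma,\gamma^2,\dots\}$ with $2t\le\varepsilon$ and

$$L\|R_{x_\ell}(tg_\ell)-x_\ell-tg_\ell\|\le\eta t\quad\text{for all large }\ell.$$

Lemma 3.3 gives $\mathbb P(A_\ell(t,\eta)\mid\mathcal F_\ell)\ge p(n,L,t,\eta)$ for all large $\ell$ in this run. Hence $A_\ell(t,\eta)$ occurs infinitely often. Whenever it occurs with $\ell$ large,

$$f(R_{x_\ell}(tg_\ell))-f(x_\ell)\le-t\|w_\ell\|+2\eta t<-\beta t\|w_\ell\|.$$

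Thus $t_\ell\ge t$ infinitely often, which contradicts $\sum t_\ell<\infty$.

(c) Here $f(x_\ell)\downarrow f(\bar x)$, so (3.5) holds. Suppose that no subsequence of $(x_\ell,w_\ell)$ tends to $(\bar x,0)$. Then there is $r>0$ such that, for large $\ell$, the inequality $\|x_\ell-\bar x\|<r$ implies $\|w_\ell\|\ge r$. For these $\ell$, the numbers $d_\ell=\min\{\|x_\ell-\bar x\|,r\}$ satisfy

$$d_{\ell+1}\le d_\ell+\frac{2\kappa}{r}\,t_\ell\|w_\ell\|.$$

The last terms are summable and $\liminf d_\ell=0$, so $d_\ell\to0$. Hence $\|w_\ell\|\ge r$ for all large $\ell$. This is impossible, since $\|w_\ell\|\le\delta_\ell\to0$ along the infinitely many null steps. A subsequence with $(x_\ell,w_\ell)\to(\bar x,0)$ therefore exists, and $T_\ell$ converges along a further subsequence.

Along any such subsequence write $w_\ell=P_{T_\ell}v_\ell$, where $v_\ell$ is a convex combination of gradients at points within distance $\varepsilon_\ell$ of $x_\ell$. Upper semicontinuity of $\partial f$ and convexity of $\partial f(\bar x)$ give $\operatorname{dist}(v_\ell,\partial f(\bar x))\to0$. So $(v_\ell)$ has a cluster point $v\in\partial f(\bar x)$, and $P_Sv=\lim w_\ell=0$. This means that $0\in\partial f(\bar x)+S^\perp$.

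(d) Refine the subsequence so that its points lie in one stratum and their tangent spaces converge to some $Q$. The hypothesis on $T_\ell$ gives $Q\subseteq S$. If $\bar x\in\mathcal M_s$, then a-regularity gives $T_{\mathcal M_s}(\bar x)\subseteq Q$. Hence $S^\perp\subseteq(T_{\mathcal M_s}(\bar x))^\perp$, and (c) finishes the proof. ∎

In the unconstrained case none of the corrections is visible. We obtain the conclusion of [9, Theorem 3.3] without its assumption of continuous differentiability.

**Corollary 3.4.** *Let $f$ be locally Lipschitz, and run Algorithm 1 with $\mathcal M=T(x)=\mathbb R^n$, $R_x(\xi)=x+\xi$ and $D=\Omega_f$. Almost surely the algorithm does not stop, and either $f(x_\ell)\downarrow-\infty$, or $\delta_\ell,\varepsilon_\ell\downarrow0$ and every cluster point $\bar x$ satisfies $0\in\partial f(\bar x)$.*

*Proof.* Rademacher's theorem gives the hypothesis of (a), the retraction is uniform everywhere, and $S=\mathbb R^n$. ∎

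## 4. Some counterexamples to the uncorrected statement

Every example below satisfies the hypotheses of [8]. In particular, $\mathcal M$ is a real algebraic variety and $T(x)$ lies in its Bouligand tangent cone. The set $D$ is open and has full measure in $\mathbb R^n$ and in $\mathcal M$, and $f$ is continuously differentiable on $D$.

### 4.1. Termination

Let $\mathcal M$ be the unit circle with its tangent lines and the metric projection. Take $x_0=(0,1)$, $\varepsilon_0=1/2$ and

$$f(a,b)=\max\{|b-1|,\ \tfrac14-a\}.$$

The set $D=\Omega_f$ is the complement of three rays, one of which is $\{(a,1):a\ge1/4\}$. Each of the first two samples lies on this ray with probability $1/4$. The algorithm therefore stops in its first iteration with probability $7/16$, so (A) fails.

### 4.2. Stagnation at a noncritical point

Let $\mathcal M=\{(a,b,c):b^2=a^3\}$, whose points have the form $(s^2,s^3,c)$. Its strata are the $c$-axis $N$ and $\mathcal M\setminus N$, and $T(x)$ is the tangent space of the stratum. The retraction and the parameters $\beta,\gamma$ are arbitrary. Put

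$$f=\varphi+\mu c,\qquad\varphi=2a+\sqrt{a^2+b^2},\qquad\mu=\frac{\beta}{8\kappa}.$$

Take $D=\Omega_f=\mathbb R^3\setminus N$, $\delta_0=1/2$ and $x_0=(1/4,1/8,0)$. The affine tangent planes at points of $\mathcal M\setminus N$ miss $N$, so the algorithm never stops.

Suppose that $x_\ell$ has $0<|s|\le1/2$, as $x_0$ does. The unit vector $u=(2,3s,0)/\sqrt{4+9s^2}$ belongs to $T_\ell$ and has first coordinate at least $4/5$. Hence $\langle\nabla f(y),u\rangle\ge3/5$ for all $y\in D$, and so $\|w_\ell\|\ge3/5>\delta_0$. The step is not null, and

$$\varphi(x_{\ell+1})-\varphi(x_\ell)\le-\tfrac12\beta t_\ell+2\kappa\mu t_\ell=-\tfrac14\beta t_\ell.$$

On $\mathcal M$, the function $\varphi$ is nonnegative and strictly increasing in $|s|$. Thus $x_{\ell+1}$ again has $0<|s|\le1/2$. By induction, no null step ever occurs and $\sum t_\ell<\infty$.

Every run therefore converges with $\delta_\ell=\delta_0$ for all $\ell$, so (B) fails for every retraction. The limit is not even critical on its stratum. Indeed, $e_3$ is tangent to both strata, and $\langle v,e_3\rangle=\mu\ne0$ for every Clarke subgradient $v$ of $f$.

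### 4.3. Low-rank matrix varieties

For matrices of rank at most $r$ with the metric projection, Theorem 3.1 shows that the third alternative in (b) requires convergence to a matrix of rank less than $r$. Related difficulties at such matrices are known for smooth optimization [10, 12]. The next example shows that (B) can fail here as well. Unlike the previous one, it exploits the freedom in the choice of $D$ and in step 5.

Let $\mathcal M$ consist of the $2\times2$ matrices of rank at most one, with the Frobenius norm and the tangent spaces of the fixed-rank strata. Put

$$E=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad f(X)=\langle C,X\rangle,\qquad\beta=0.99,\qquad\kappa=2.$$

At $X=\sigma E$ with $\sigma>0$ we have $w=C$ and $\|w\|=\sqrt3>\delta_0$. Write $t=\sqrt3\,s$. The trial point $Y=\sigma E-sC$ has determinant $-s^2$. As its metric projection we take $Y'=Y-\lambda vv^{\mathsf T}$, where $\lambda$ is an eigenvalue of least modulus and $v$ is a corresponding unit eigenvector. Then

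$$\frac{s^2}{|\sigma-s|+s}\le|\lambda|\le s,\qquad f(Y')-f(X)=-3s+\frac{\lambda(\lambda-\sigma v_1^2)}s.$$

The second row of $Yv=\lambda v$ gives $sv_1^2=|\lambda v_1v_2|\le|\lambda|/2$. If $\lambda>0$, then $\operatorname{tr}Y=\sigma-s\le0$, and so $\sigma v_1^2\le\lambda/2$. For either sign of $\lambda$ we obtain $\lambda(\lambda-\sigma v_1^2)\ge\lambda^2/2$.

If $s\ge\sigma/4$, then $|\lambda|\ge s/4$ and

$$f(Y')-f(X)\ge-3s+s/32>-\beta t\|w\|.$$

The line search therefore returns some $s<\sigma/4$. The matrix $X^+=(\sigma-3s)E$ is again a positive multiple of $E$. It satisfies both inequalities of step 5, because

$$f(X^+)-f(X)=-t\|w\|,\qquad\|Y'-X^+\|\le(1+\sqrt6)s<2t.$$

Moreover, $Y'$ is not a multiple of $E$, since $\|Y'-Y\|\le s<\operatorname{dist}(Y,\mathbb RE)$.

Starting from $X_0=E$, this rule defines deterministic sequences $(X_\ell)$ and $(Y'_\ell)$ with a common limit $\bar X$. Let $D$ be the complement of the countable compact set $\{\bar X,Y_0',Y_1',\dots\}$, and choose $X^+$ in step 5. Almost surely the algorithm generates $(X_\ell)$. Along this sequence $f(X_\ell)>0$, and no null step occurs.

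### 4.4. The limiting subspace

Let $\mathcal M=\mathbb R^3$, $R_x(\xi)=x+\xi$, and

$$f(a,b,c)=4|a|+3b+c^2,\qquad D=\{a\ne0\}.$$

Let $T(x)$ be the $c$-axis if $5|a|\le4|c|$, and the $(a,b)$-plane otherwise. Take $\beta=1/5$, $\gamma=1/2$, $\theta_\varepsilon=\theta_\delta$, $\varepsilon_0=\delta_0/4$ and $x_0=(8/15,0,2/3)$.

Suppose that an iterate has $|a|=8\sigma/15$ and $|c|=2\sigma/3$, where $\sigma=2^{-k}$. This holds for $x_0$ with $k=0$. The sampling space is then the $c$-axis, and $2(|c|-\varepsilon_\ell)\le\|w_\ell\|\le2|c|$. After finitely many null steps we reach an iteration with

$$\delta_\ell<\|w_\ell\|\le4\sigma/3.$$

Condition (3.3) reads $t<4\sigma/3-\|w_\ell\|/5$. Hence $t_\ell=\sigma$, and $|c|$ is halved.

The next sampling space is the $(a,b)$-plane. The sampling radius is less than $\sigma/3<|a|$, so $w=(4\operatorname{sign}a,3,0)$. For $t\ge\sigma$, condition (3.3) reads $t<16\sigma/9$. The step size is again $\sigma$, so $|a|$ is halved and $b$ decreases by $3\sigma/5$. The initial situation now holds with $k+1$ in place of $k$.

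It follows that $\delta_\ell,\varepsilon_\ell\to0$ and $x_\ell\to\bar x=(0,-6/5,0)$. The only limiting subspace of maximal dimension is the $(a,b)$-plane $S$. Since

$$\partial f(\bar x)=[-4,4]\times\{3\}\times\{0\},$$

we have $0\notin\partial f(\bar x)+S^\perp$, so (C) fails. The subspace supplied by Theorem 3.1(c) is the $c$-axis.

## 5. Conclusion

The probabilistic part of the analysis of gradient sampling reduces to one averaging estimate and one counting argument. The resulting bound depends on the cost function only through a local Lipschitz constant, so varying subspaces and discontinuous gradients cause no extra work. What remains on a variety is geometric: the samples must lie in $D$, and the retraction may degenerate at a singular point. The examples show that neither issue can be left out of the statement.
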